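# RELEASING CATEGORICAL FORECASTS: SHARP DISCLOSURE LIMITS FOR ANY NUMBER OF CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearly optimal forecast can expose attributes that the true class probabilities do not. For binary forecasts with log-loss regret $\epsilon$, the best simultaneous bound on this excess disclosure and on regret after a randomized release is known to be $(1+o(1))(\epsilon/12)^{1/3}$. For a fixed larger number of classes, only the cube-root rate was known. We show that the optimal value for $k$ classes is $(1+o(1))(C_k\epsilon)^{1/3}$, where

$$C_k=\frac{k-1}{\pi(k+1)}\left(\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\right)^2 .$$

The formula holds uniformly in $k$ as $k\epsilon\to0$, which is exactly when both costs can vanish. Uniform noise on a spherical cap attains it. The matching lower bound covers all releases and persists when forecasts must be perfectly calibrated. For two classes we also find the second-order term: the optimal value is $\mu-(1+2/\sqrt5)^2\mu^2+o(\mu^2)$, with $\mu=(\epsilon/12)^{1/3}$.

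## 1 INTRODUCTION

Many shared predictions have more than two outcomes. A retinal model may report five disease grades, and a diagnostic coding model may report thousands of probabilities. Each additional class adds a direction in which small forecast errors can carry information about the patient. A holder who randomizes the forecast must hide errors in all these directions at once.

Anonymous (2026) formalized this problem by comparing a release with the true conditional class probabilities. That work found the leading term of the optimal tradeoff for binary labels. For a fixed number of classes, it showed that sampled label counts achieve the right exponent. It left undetermined the optimal constant, its growth with the number of classes, and a release that attains it. Its lower bound also uses miscalibrated forecasts, so calibration could still have reduced the cost.

We answer these questions. Square roots place probability vectors on a sphere, and our release is a uniform point in a small cap around a slightly smoothed forecast. A logarithmic moment inequality controls its loss over the whole simplex, however many probabilities are near zero. For the lower bound, we construct one calibrated population on which every release pays the same leading cost. Both bounds have relative errors that do not grow with the number of classes.

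We also sharpen the binary theorem by finding its second-order term, which we attain with a new decoder. Finally, we determine the order of the optimal regret when the input error is too large for that regret to vanish.

## 2 REGRET AND DISCLOSURE

### 2.1 POPULATIONS AND RELEASES

We use the model of Anonymous (2026). A *population* consists of a record $X$, a label $Y\in\{1,\dots,k\}$, an attribute $S$, and a forecast $\widehat Q=q(X)$ in the simplex $\Delta_k$. The *posterior* is $Q^\star=P(Y=\cdot\mid X)$. The forecast is *calibrated* if $\mathbb E[Q^\star\mid\widehat Q]=\widehat Q$.

A channel $K$ draws $R\sim K_{\widehat Q}$ using independent randomness, and a decoder returns $d(R)\in\Delta_k$. The input regret is $\mathbb E\,\mathrm{KL}(Q^\star\|\widehat Q)$ and the output regret is $\mathbb E\,\mathrm{KL}(Q^\star\|d(R))$. Logarithms are natural and all spaces are standard Borel.

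### 2.2 EXCESS DISCLOSURE

For a payoff $u(s,a)\in[0,1]$ and an observation $Z$, let $V_u(S;Z)=\sup_g\mathbb E\,u(S,g(Z))$. The *excess disclosure* of a release is $[V_u(S;R)-V_u(S;Q^\star)]_+$.

Let $U_\epsilon(K,d)$ be the supremum of output regret over populations with input regret at most $\epsilon$. Let $L_\epsilon(K)$ be the supremum of excess disclosure over these populations, all action spaces, and all payoffs.

Anonymous (2026, Section 4.1) shows that the counts of $n$ labels sampled from the forecast, decoded with add-one smoothing, satisfy

$$U_\epsilon\le\epsilon+\log\frac{n+k}{n+1},\qquad L_\epsilon\le\sqrt{n\epsilon/2}.\tag{1}$$

## 3 SHARP LIMITS FOR CATEGORICAL PREDICTIONS

### 3.1 MINIMAX FORMULATION

We study the balanced value and the least regret at disclosure level $\delta$:

$$M_k(\epsilon)=\inf_{K,d}\max\{U_\epsilon(K,d),L_\epsilon(K)\},\qquad F_k(\epsilon,\delta)=\inf_{K,d:\,L_\epsilon(K)\le\delta}U_\epsilon(K,d).$$

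Put $m=k-1$, let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$, and define

$$\kappa=\frac{\omega_{m-1}}{\omega_m}=\frac{\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k/2)},\qquad C_k=\frac{m}{m+2}\,\kappa^2 .$$

Log-convexity of $\Gamma$ gives $m\le2\pi\kappa^2\le k$, and hence

$$k/40\le C_k<(k-1)/(2\pi).\tag{2}$$

**Theorem 1 (Sharp tradeoff for every number of classes).** *There is an absolute constant $c>0$ such that, for all $k\ge2$ and $0<\epsilon\le c/k$,*

$$M_k(\epsilon)=\bigl(1+O((k\epsilon)^{1/12})\bigr)(C_k\epsilon)^{1/3},$$

*with an absolute implied constant. The formula also holds if only calibrated forecasts are allowed, if the decoder may depend on the population, or both.*

The first values are $C_2=1/12$, $C_3=2/\pi^2$, and $C_4=27/80$, and $C_k\sim k/(2\pi)$ for large $k$. The case $k=2$ contains Theorem 2 of Anonymous (2026). Since $M_k$ is nondecreasing in $\epsilon$, both costs can tend to zero if and only if $k\epsilon\to0$.

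Theorem 1 follows from a bound that treats the two costs separately.

**Theorem 2 (Sharp regret at a given disclosure level).** *There are absolute constants $c,A>0$ with the following property. Let $k\ge2$, $\epsilon,\delta>0$, and $s=C_k\epsilon/\delta^2$. If $s,\delta\le c$, then*

$$s\bigl(1-A(s^{1/4}+\delta^{1/2})\bigr)\le F_k(\epsilon,\delta)\le s\bigl(1+A(s+\delta^{2/3})\bigr).$$

*The lower bound holds on a single calibrated population that depends only on $(k,\epsilon,\delta)$.*

For comparison, the leading regret guaranteed by (1) is $(k-1)\epsilon/(2\delta^2)$. By (2), this is more than $\pi$ times the optimum for every $k$.

### 3.2 UNIFORM NOISE ON A SPHERICAL CAP

Choose a radius $a\in(0,\pi/2)$ and a floor $0<\eta\le1/(2k)$. Map the forecast $q$ to the unit vector $\theta(q)$ with coordinates $\sqrt{(1-k\eta)q_j+\eta}$. The release and decoder are

$$R\sim\mathrm{Unif}\{r\in\mathbb S^{m}:\langle r,\theta(q)\rangle\ge\cos a\},\qquad d_j(R)=\frac{R_j^2+\sigma^2}{1+k\sigma^2},\qquad\sigma^2=\frac{\tan^2a}{m+2}.\tag{3}$$

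The cap is taken in the whole sphere, so $R$ may have negative coordinates. Proposition A3 gives the nonasymptotic guarantees

$$U_\epsilon\le\epsilon+2k\eta+\frac{2m}{m+2}\tan^2a,\qquad L_\epsilon\le\frac{\kappa}{\sin a}\sqrt{\frac\epsilon2}\left(1+\frac12\sqrt{\frac\epsilon\eta}\right).\tag{4}$$

When $k\epsilon\ll k\eta\ll a^2\ll1$, these give $U_\epsilon L_\epsilon^2\le(1+o(1))C_k\epsilon$.

The floor addresses a difficulty absent for two classes. There, the forecast angle has mean distance at most $\sqrt{\epsilon/2}$ from its conditional median. For $k\ge4$, no choice of center gives this bound. To see why, let the posterior be a vertex and move mass $1-e^{-\epsilon}$ to a uniformly chosen other class. The square roots of these forecasts form a regular simplex with circumradius asymptotic to $\sqrt{\epsilon(1-1/m)}$. The floor suppresses such boundary perturbations.

### 3.3 WHY CALIBRATION DOES NOT REDUCE THE COST

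Draw the forecast from a smooth distribution near the uniform vector. Obtain the posterior by taking a short step in a random direction, with a fair sign. The step has mean zero, so the forecast is calibrated.

The release alone says nothing about the sign. A payoff, however, can compare the recipient's report with the posterior and the direction, because both can be included in the attribute. A recipient who locates the forecast accurately can earn this payoff. One who sees only the posterior gains little over chance.

Small disclosure therefore forces the reconstruction error to have nearly the same distribution after a shift in a random direction. The isoperimetric inequality turns this into a lower bound on mean squared error, with the constant of a Euclidean ball. Appendix A.4 gives the proof.

## 4 SECOND-ORDER LIMITS AND LARGE REGRET BUDGETS

### 4.1 THE SECOND-ORDER TERM FOR TWO CLASSES

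**Theorem 3 (Second-order binary tradeoff).** *Let $\mu=(\epsilon/12)^{1/3}$ and $\gamma=(1+2/\sqrt5)^2$. As $\epsilon\downarrow0$,*

$$M_2(\epsilon)=\mu-\gamma\mu^2+o(\mu^2).$$

The upper bound keeps the uniform angular noise of Anonymous (2026) and changes the decoder. Their decoder adds one noise variance to each squared coordinate. Ours adds slightly less at the boundary and nearly $3+6/\sqrt5\approx5.68$ variances in the interior, with a slow transition between the two.

The lower bound applies to all channels. It reduces to a one-dimensional eigenvalue problem whose value matches the regret of this decoder. Appendices A.5 and A.6 prove the two bounds.

### 4.2 REGRET THAT DOES NOT VANISH

With many classes, $k\epsilon/\delta^2$ may be large. The optimal regret then grows logarithmically.

**Proposition 4 (All input-regret budgets).** *There are absolute constants $c,A>0$ such that the following holds for all $k\ge2$, $\epsilon>0$, and $0<\delta\le c$. With $\Lambda=\log(1+k\min\{\epsilon/\delta^2,1\})$,*

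$$\max\{c\Lambda,\ (1-2\delta)\Lambda-A\log(2+\Lambda)\}\le F_k(\epsilon,\delta)\le(1+\delta^2)\Lambda .$$

In particular, $F_k/\Lambda\to1$ when $\Lambda\to\infty$ and $\delta\to0$. The upper bound comes from (1) or from a constant release. The new part is the lower bound (Appendix A.7).

## 5 RELATED WORK

**Excess disclosure.** The closest work is Anonymous (2026). We take from it the model, the binary angular release that (3) generalizes, the simulation and median bounds on disclosure, and the two-point constraint on channels. Our comparisons refer to the results stated in its main text. Comparing observations through all bounded payoffs goes back to the theory of statistical experiments (Le Cam, 1964). Stadler et al. (2024) study least privilege with the label as the baseline.

**Optimal noise.** Uniform noise under total variation constraints is studied by Geng & Viswanath (2013) and Geng et al. (2019). Awan & Ramasethu (2024) prove the anti-concentration bound behind the earlier binary theorem. Wei et al. (2026) study high-dimensional optimality of Gaussian noise among additive mechanisms. Spherical caps appear in local privacy (Bhowmick et al., 2018), and ball noise in randomized smoothing (Duchi et al., 2012). Our setting differs in its average KL constraint on the input and its unbounded loss. Lemma A4 is a form of the classical isoperimetric inequality, and we claim no novelty for it.

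**Minimax estimation.** Our lower bounds borrow the integration-by-parts strategy of the van Trees inequality (Gill & Levit, 1995). Squared-cosine priors and the link between second-order risk and eigenvalue problems appear in Levit (1980) and Bickel (1981). For multinomial samples, Braess & Sauer (2004) vary the smoothing constant near the boundary. Komaki (2012) obtains second-order minimaxity on expanding interior subsets by choosing the smoothing constant to cancel a singular risk term. Our binary decoder draws on both ideas. In those problems the observation model is fixed, while here it is also optimized.

## 6 DISCUSSION

The guarantees concern worst-case populations and require a known bound on input regret. The calibrated lower bound uses a continuous attribute and action, as the definition permits. Restricting both calibration and the class of payoffs might give a smaller constant. Theorem 3 and Proposition 4 are proved for the class of all forecasts.

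We have not optimized the exponent $1/12$ in Theorem 1. The second-order term for $k\ge3$ remains open, as does the exact value of $F_k$ when $k\epsilon/\delta^2$ is of order one.

## 7 CONCLUSION

When both costs are small, holding excess disclosure to $\delta$ costs asymptotically $C_k\epsilon/\delta^2$ in log loss. This holds for any number of classes, is attained by cap noise, and is unchanged by calibration. For two classes, uniform angular noise remains optimal at second order when it is paired with a suitable decoder.

## A PROOFS

Auxiliary symbols are local to each subsection. Implied constants are absolute, except in A.5 and A.6, where they may depend on the parameters fixed before taking $\epsilon\downarrow0$.

### A.1 PRELIMINARIES

Write $\angle(q,q')=\arccos\sum_j\sqrt{q_jq'_j}$ and $\phi(x,y)=x\log(x/y)-x+y$. Then $\mathrm{KL}(p\|q)=\sum_j\phi(p_j,q_j)$.

**Lemma A1.**

1. *For any kernel $K'$ with the same output space, excess disclosure is at most $\mathbb E\,\mathrm{TV}(K_{\widehat Q},K'_{Q^\star})$.*
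2. *For all $p,q,q'$, we have $\angle(q,q')^2\le\mathrm{KL}(p\|q)+\mathrm{KL}(p\|q')$.*
3. *If $\cos\angle(q,q')\ge e^{-\epsilon}$, then $\mathrm{TV}(K_q,K_{q'})\le2L_\epsilon(K)$.*

*Proof.* Replacing $R$ by a draw from $K'_{Q^\star}$ changes the payoff of any rule by at most the expected total variation. The result is a randomized rule based on $Q^\star$, which proves part 1.

Part 2 is trivial if $q,q'$ have disjoint supports. Otherwise let $\bar q_j\propto\sqrt{q_jq'_j}$. Then

$$\mathrm{KL}(p\|q)+\mathrm{KL}(p\|q')=2\,\mathrm{KL}(p\|\bar q)-2\log\cos\angle(q,q'),$$

and $-2\log\cos x\ge x^2$.

For part 3, take the constant posterior $\bar q$ and let a fair bit select the forecast $q$ or $q'$. The identity shows that input regret is at most $\epsilon$. The release raises the best accuracy for the bit by $\mathrm{TV}(K_q,K_{q'})/2$. ∎

### A.2 A LOGARITHMIC MOMENT INEQUALITY

**Lemma A2.** *Let $Z$ be one coordinate of a uniform point in the centered ball of radius $\sqrt{m+2}$ in $\mathbb R^m$. For every $t>0$,*

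$$\mathbb E\log\bigl((t+Z)^2+1\bigr)>\log t^2 .$$

*Proof.* Put $n=m+2$ and $v=n-Z^2\in[0,n]$. The density of $Z$ is proportional to $(n-z^2)^{(n-3)/2}$. Integrating by parts once and twice gives, for smooth $\varphi$,

$$\mathbb E[Z\varphi(Z)]=\frac{\mathbb E[v\varphi'(Z)]}{n-1},\qquad\mathbb E[(Z^2-1)\varphi(Z)]=\frac{\mathbb E[v^2\varphi''(Z)]}{n(n+1)}.$$

The boundary terms vanish because $n\ge3$.

Let $y=t+Z$ and $\rho=1/(1+y^2)$. Differentiating in $y$ gives $(y\rho)'=2\rho^2-\rho$ and $\rho''=(6y^2-2)\rho^3\ge-2\rho^2$. For $g(t)=\mathbb E\log(1+y^2)-\log t^2$, we obtain

$$-\frac t2g'(t)=\mathbb E[\rho+Zy\rho]=\frac{\mathbb E[(Z^2-1)\rho+2v\rho^2]}{n-1}\ge\frac{2}{n-1}\left(1-\frac1{n+1}\right)\mathbb E[v\rho^2]>0 .$$

Thus $g$ is strictly decreasing. It tends to zero at infinity, so it is positive. ∎

### A.3 THE CAP RELEASE

**Proposition A3.** *The release (3) satisfies (4).*

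*Proof.* **Regret.** Fix $q$ and $j$, and write $\theta=\theta(q)$. We can represent the release as $R=(\theta+W)/\sqrt{1+|W|^2}$, where $W\in\theta^\perp$ has density proportional to $(1+|w|^2)^{-k/2}$ on $|w|\le\tan a$. This density decreases radially, so it is a mixture of uniform laws on centered balls of radii $r\le\tan a$. In particular, $\mathbb E|W|^2\le m\sigma^2$.

Given $r$, the coordinate $W_j$ has the law of $\sqrt v\,Z$, where $Z$ is as in Lemma A2 and

$$v=(1-\theta_j^2)r^2/(m+2)\le(1-\theta_j^2)\sigma^2.$$

That lemma therefore gives

$$\mathbb E\log\bigl((\theta_j+W_j)^2+(1-\theta_j^2)\sigma^2\bigr)\ge\log\theta_j^2 .$$

The map $x\mapsto\log(e^x+\theta_j^2\sigma^2)$ is increasing and convex. By Jensen's inequality,

$$\mathbb E\log\bigl((\theta_j+W_j)^2+\sigma^2\bigr)\ge\log\bigl(\theta_j^2(1+\sigma^2)\bigr).$$

Since $R_j^2+\sigma^2\ge((\theta_j+W_j)^2+\sigma^2)/(1+|W|^2)$,

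$$\mathbb E\log\frac{\theta_j^2}{d_j(R)}\le\log\frac{(1+k\sigma^2)(1+m\sigma^2)}{1+\sigma^2}\le2\log(1+m\sigma^2)\le2m\sigma^2 .$$

Also $\log(q_j/\theta_j^2)\le-\log(1-k\eta)\le2k\eta$. Output regret equals input regret plus $\mathbb E\sum_jQ_j^\star\log(\widehat Q_j/d_j(R))$. This proves the first bound.

**Moving the cap.** The cap has volume $m\omega_m\int_0^a\sin^{m-1}t\,dt\ge\omega_m\sin^ma$. When its center moves with unit velocity $e$, the boundary point in tangent direction $\xi$ has normal velocity $\langle\xi,e\rangle$. New volume enters the cap at rate

$$\sin^{m-1}a\int_{\mathbb S^{m-1}}\langle\xi,e\rangle_+\,d\xi=\omega_{m-1}\sin^{m-1}a .$$

Integrating along a geodesic shows that caps whose centers are at angle $\alpha$ have total variation at most $\kappa\alpha/\sin a$.

**Distance between the centers.** Let $D=\mathrm{KL}(p\|q)$, $t=\theta(p)$, and $x=\theta(q)-t$. Let $\alpha\le\pi/2$ be the angle between the centers. Adding the floor does not increase KL, by joint convexity. Lemma A1(2) thus gives $\alpha^2\le D$.

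Using $\log(1+y)\le y-y^2/2+y^3/3$, the identity $2\langle t,x\rangle=-|x|^2$, and $t_j\ge\sqrt\eta$, we also have

$$D\ge-2\sum_jt_j^2\log(1+x_j/t_j)\ge2|x|^2-\frac{2|x|^3}{3\sqrt\eta}\ge2\alpha^2-\frac{\alpha^3}{\sqrt\eta}.$$

The last step uses $\alpha^2-\alpha^4/12\le|x|^2\le\alpha^2$. Hence $2\alpha^2\le D(1+\sqrt{D/\eta})$, and

$$\alpha\le\sqrt{D/2}\,\bigl(1+\tfrac12\sqrt{D/\eta}\bigr).$$

The right side is increasing and concave in $D$. Jensen's inequality and Lemma A1(1), with $K'=K$, prove the second bound. ∎

*Proof of the upper bound in Theorem 2.* Choose

$$\eta=\epsilon\delta^{-4/3},\qquad\sin^2a=\frac{m+2}{2m}\,s\,(1+\delta^{2/3}/2)^2 .$$

By (2), $k\eta\le40s\delta^{2/3}$, so both choices are valid for small $c$. Substitution in (4) gives $L_\epsilon\le\delta$ and $U_\epsilon\le s(1+O(s+\delta^{2/3}))$. ∎

### A.4 THE CALIBRATED LOWER BOUND

**Lemma A4.** *If $f$ is a smooth probability density on $\mathbb R^m$ with $V=\int|x|^2f<\infty$, then $V\,(\int|\nabla f|)^2\ge m^3/(m+2)$.*

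*Proof.* Rescale so that $V=m/(m+2)$. Define $v(x)=x(3-|x|^2)/2$ for $|x|\le1$ and $v(x)=x/|x|$ otherwise. This field is Lipschitz and satisfies $|v|\le1$ and

$$\operatorname{div}v\ge\bigl(3m-(m+2)|x|^2\bigr)/2 .$$

Equality holds inside the ball. Outside it, use $\operatorname{div}v=(m-1)/|x|\ge(m-1)(3-|x|^2)/2$. Integration by parts gives $\int|\nabla f|\ge\int f\operatorname{div}v\ge m$. ∎

*Proof of the lower bound in Theorem 2.* Put $w=s^{1/4}$ and $h=\sqrt{2k\epsilon(1-3w)}$. By (2), $h\le9\delta w^2$. For small $c$ we therefore have $h\le w\le1/6$.

**The population.** Let $\Pi$ be the orthogonal projection onto $H=\{x\in\mathbb R^k:\sum_jx_j=0\}$. Draw independently:

- a vector $G$ with independent coordinates of density $w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$;
- a uniform unit vector $\xi\in H$;
- a fair sign $B$.

Set $T=\Pi G$ and $T^\star=T+Bh\xi$. The record and attribute are $X=S=(T^\star,\xi,B)$, and

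$$\widehat Q=(\mathbf 1+T)/k,\qquad Q^\star=(\mathbf 1+T^\star)/k .$$

The forecast is calibrated because $\mathbb E[T^\star\mid T]=T$.

All coordinates of $T$ and $T^\star$ lie in $[-3w,3w]$. For $x,y$ in this interval, Taylor's theorem gives

$$\frac{(x-y)^2}{2(1+3w)}\le\phi(1+x,1+y)\le\frac{(x-y)^2}{2(1-3w)}.\tag{5}$$

Input regret is therefore at most $h^2/(2k(1-3w))=\epsilon$.

The density of $G$ has Fisher information matrix $(\pi/w)^2I$. By Cauchy–Schwarz, its derivative in any unit direction has $L^1$ norm at most $\pi/w$. Integrating along a segment and then projecting gives, for each fixed $\xi$,

$$\mathrm{TV}(T+h\xi,T-h\xi)\le\pi h/w.\tag{6}$$

**Reduction to squared error.** Fix a channel with excess disclosure at most $\delta$ on this population, and any decoder. Clip each coordinate of $kd(R)-\mathbf 1$ to $[-3w,3w]$, apply $\Pi$, and call the result $\widehat T$.

Clipping the second argument of $\phi$ toward its first argument cannot increase $\phi$. Projection cannot increase the distance to $T^\star$. The error $Z=\widehat T-T$ is independent of $(\xi,B)$. By (5), the output regret $U$ satisfies

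$$U\ge\frac{\mathbb E|Z-Bh\xi|^2}{2k(1+3w)}\ge\frac{\mathbb E|Z|^2}{2k(1+3w)}.\tag{7}$$

**The payoff.** Put $\tau=\delta+\pi h/(2w)=\delta(1+O(w))$. Let $N$ be an independent centered Gaussian on $H$ with covariance $(h^2/\tau)I$, and let $f$ be the density of $Z+N$. For an action $z\in H$, define

$$u(S,z)=\frac{1+B\psi(\xi,z-T^\star)}2,\qquad\psi(\xi,y)=\mathbb E_N\operatorname{sgn}\bigl[f(y+N+h\xi)-f(y+N-h\xi)\bigr].$$

Given $(\xi,B)$, the vector $\widehat T-T^\star+N$ has density $f(\cdot+Bh\xi)$. The action $z=\widehat T$ thus earns

$$\tfrac12+\tfrac14\,\mathbb E_\xi\|f(\cdot+h\xi)-f(\cdot-h\xi)\|_1 .$$

For any action based on $Q^\star$, the value of $\psi$ is a function of $(\xi,T^\star)$ with range in $[-1,1]$. By (6), such an action earns at most $1/2+\pi h/(2w)$. Consequently,

$$\mathbb E_\xi\|f(\cdot+h\xi)-f(\cdot-h\xi)\|_1\le4\tau.\tag{8}$$

**From shifts to squared error.** Gaussian smoothing gives $\|\partial_\xi^3f\|_1\le\sqrt6\,\tau^{3/2}/h^3$, since the third Hermite polynomial has second moment $6$. By Taylor's theorem in $L^1$,

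$$\|f(\cdot+h\xi)-f(\cdot-h\xi)-2h\,\partial_\xi f\|_1\le\tfrac13h^3\|\partial_\xi^3f\|_1\le\tau^{3/2}.$$

For $v\in H$, we have $\mathbb E|\langle\xi,v\rangle|=2\kappa|v|/m$. Together with (8), this gives

$$\int|\nabla f|\le\frac{m\tau}{\kappa h}\bigl(1+\sqrt\tau/4\bigr).$$

Lemma A4 now yields

$$\mathbb E|Z|^2+\frac{mh^2}{\tau}\ge\frac{C_kh^2}{\tau^2(1+\sqrt\tau/4)^2}.$$

Since $m\le40C_k$, substitution in (7) gives

$$U\ge\frac{1-3w}{1+3w}\cdot\frac{C_k\epsilon}{\tau^2}\Bigl[(1+\sqrt\tau/4)^{-2}-40\tau\Bigr]\ge s\bigl(1-O(w+\sqrt\delta)\bigr).\qquad∎$$

*Proof of Theorem 1.* Take $\delta=(C_k\epsilon)^{1/3}$, so that $s=\delta$. The cap release has both costs at most $\delta(1+O(\delta^{2/3}))$ on every admissible population. On the calibrated population above, any channel either has disclosure greater than $\delta$, or has regret at least $\delta(1-O(\delta^{1/4}))$ under every decoder. Finally, $\delta^{1/4}\le(k\epsilon)^{1/12}$ by (2). ∎

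### A.5 THE SECOND-ORDER UPPER BOUND

In A.5 and A.6, let $k=2$, $\delta\asymp\epsilon^{1/3}$, and $s=\epsilon/(12\delta^2)$. We prove

$$F_2(\epsilon,\delta)=s-(3\gamma+o(1))s^2.\tag{9}$$

Let $\ell(\theta,t)=\mathrm{kl}(\sin^2\theta\,\|\sin^2t)$, where $\mathrm{kl}$ is binary KL. Differentiation gives

$$\ell(\theta,\theta+z)=2z^2+A(\theta)z^3+B(\theta)z^4+\cdots,\qquad A=-\tfrac43\cot2\theta,\quad B=2\csc^22\theta-\tfrac23.\tag{10}$$

Let $Z$ be uniform on $[-\sqrt3,\sqrt3]$. For $c>0$, odd powers of $Z+i\sqrt c$ have zero expected real part. Its square has expected real part $1-c$, and its fourth power has expected real part

$$N(c)=c^2-6c+9/5 .$$

This polynomial is negative on $[1/2,\beta_+)$, where $\beta_+=3+6/\sqrt5=3\sqrt\gamma$.

**Lemma A5.** *For each $\beta\in(1,\beta_+)$, there is a continuous $W:\mathbb R\to[1/2,\infty)$ with $W(y)=y^2+\beta$ for all large positive $y$, such that*

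$$G(t):=\mathbb E\,\phi(t^2,W(t+Z))<2\qquad\text{for all }t\ge0 .$$

*Proof.* Let $G_c(t)=\mathbb E\,\phi(t^2,(t+Z)^2+c)$. Uniformly in $c\in[1/2,\beta]$, as $t\to\infty$,

$$G_c(t)=1+c-2t^2\,\mathbb E\operatorname{Re}\log\Bigl(1+\frac{Z+i\sqrt c}t\Bigr)=2+\frac{N(c)}{2t^2}+O(t^{-4}).$$

So there are $T\ge4$ and $\zeta>0$ with $G_c(t)\le2-\zeta/t^2$ for all such $c$ and all $t\ge T$.

Lemma A2 with $m=1$ gives $G_1(t)<2$ for $t>0$. By compactness, some $c_0\in(1/2,1)$ has $G_{c_0}<2$ on $[1/2,T]$. On $[0,1/2]$ we have $t^2\le c_0$, so $G_{c_0}\le1+c_0<2$.

Set $W(y)=y^2+c(y)$, where $c(y)=c_0$ for $y\le T+2$, and otherwise

$$c(y)=\min\{\beta,\ c_0+\lambda\log(y/(T+2))\}.$$

Then $G=G_{c_0}$ on $[0,T]$. For $t\ge T$, we have $|c(t+Z)-c(t)|=O(\lambda/t)$ and

$$\partial_c\phi\bigl(t^2,(t+Z)^2+c\bigr)=1-\frac{t^2}{(t+Z)^2+c}=O(1/t).$$

Hence $G(t)=G_{c(t)}(t)+O(\lambda/t^2)$, with a constant independent of $\lambda$. A sufficiently small $\lambda>0$ completes the proof. ∎

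Fix $\beta$ and $W$ as in the lemma. For a forecast $q=\sin^2\theta$, with $\theta\in[0,\pi/2]$, use

$$R=\theta+\sigma Z,\qquad d(R)\propto\bigl(W(\sigma^{-1}\sin R),\,W(\sigma^{-1}\cos R)\bigr),\qquad\sigma^2=s/2 .$$

**Disclosure.** This is the median bound of Anonymous (2026), and we include a short proof. Given $Q^\star$, let $\theta_v$ be the $v$-quantile of the forecast angle and let $D_v$ be the divergence of that forecast from $Q^\star$. By Lemma A1(2), the mean distance to the median is

$$\int_0^{1/2}(\theta_{1-v}-\theta_v)\,dv\le\int_0^{1/2}\sqrt{D_v+D_{1-v}}\,dv\le\Bigl(\tfrac12\int_0^1D_v\,dv\Bigr)^{1/2}.$$

Apply Lemma A1(1) with noise centered at this median. It gives $L_\epsilon\le\sqrt{\epsilon/2}/(2\sqrt3\sigma)=\delta$.

**Exact forecasts.** By symmetry, assume $\theta\le\pi/4$. Let $r(\theta)=\mathbb E\,\mathrm{kl}(q\|d_1(R))$. We claim that, for some $\zeta>0$ and all small $\sigma$,

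$$r(\theta)\le2\sigma^2-\tfrac43\beta^2\sigma^4-\frac{\zeta\sigma^4}{\theta^2+\sigma^2}.\tag{11}$$

First suppose $\theta\ge T\sigma$, where $T$ is a large constant. Define $y>0$ by $\sinh^2y=\beta\sigma^2$, and put $z=\sigma Z+iy$. Then

$$d(R)=\bigl(|\sin(\theta+z)|^2,\ |\cos(\theta+z)|^2\bigr)/\cosh2y .$$

The function $z\mapsto\ell(\theta,\theta+z)$ extends analytically to $|z|\le\theta/2$ and is $O(\theta^2)$ there. By Cauchy's estimate, its remainder after degree five is $O(|z|^6/\theta^4)$ for $|z|\le\theta/4$. Odd terms have zero expected real part, so

$$\begin{aligned}r(\theta)&=\log\cosh2y+2(\sigma^2-y^2)+B(\theta)\,\mathbb E\operatorname{Re}z^4+O(\sigma^6/\theta^4)\\&=2\sigma^2-\tfrac43\beta^2\sigma^4+B(\theta)N(\beta)\sigma^4+O(\sigma^6/\theta^4).\end{aligned}$$

Here $N(\beta)<0$ and $B(\theta)\ge1/(3\theta^2)$. Taking $T$ large proves (11) in this range.

Next suppose $\theta=t\sigma$ with $0\le t\le T$. The first-class contribution to $r$, namely $\mathbb E\phi(q,d_1)$, is $\sigma^2(G(t)+o(1))$ uniformly in $t$. The second-class contribution is $O(\sigma^4)$. Since $\max_{[0,T]}G<2$, decreasing $\zeta$ proves (11) here too.

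**Inexact forecasts.** Let $p$ be the true probability and $D=\mathrm{kl}(p\|q)<\infty$. If $q=0$, then $p=0$ and (11) applies. Otherwise,

$$\mathbb E\,\mathrm{kl}(p\|d_1(R))=D+r(\theta)+(p-q)H,\qquad H=\mathbb E\log\frac{q\,d_2(R)}{(1-q)\,d_1(R)}.$$

For $\theta\ge T\sigma$, expanding $\log(\tan(\theta+z)/\tan\theta)$ in the same way gives $H=O(\sigma^2/\theta^2)$. For $\theta\le T\sigma$, we have $H=2\log(\theta/\sigma)+O(1)$. In both ranges, $H$ is bounded above and $\theta|H|=O(\sigma^2/\sqrt{\theta^2+\sigma^2})$.

Write $p-q=2\sqrt q\,x+x^2$, where $x=\sqrt p-\sqrt q$ satisfies $x^2\le D$. Young's inequality gives

$$(p-q)H\le\frac{\zeta\sigma^4}{\theta^2+\sigma^2}+O(D).$$

Combining this with (11) and averaging yields $U_\epsilon\le s-\beta^2s^2/3+O(\epsilon)$. Since $\epsilon=o(s^2)$, letting $\epsilon\downarrow0$ and then $\beta\uparrow\beta_+$ proves the upper bound in (9).

### A.6 THE SECOND-ORDER LOWER BOUND

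Fix a channel and decoder with $L_\epsilon\le\delta$ and $U=U_\epsilon<\infty$. Let $P_\theta$ be the law of the decoded angle $\arcsin\sqrt{d_1(R)}$ when the forecast angle is $\theta$. For interior $\theta$, this law is concentrated on $(0,\pi/2)$, because $U$ is finite.

Put $h=\frac12\arccos e^{-\epsilon}$ and $a=h/(2\delta)$. Then $h^2=(\epsilon/2)(1+O(\epsilon))$. This and Lemma A1(3) give

$$\tfrac23a^2=s(1+O(\epsilon)),\qquad h\asymp a^3,\qquad\mathrm{TV}(P_{\theta-h},P_{\theta+h})\le2\delta.\tag{12}$$

Fix $\eta>0$ and $f\in C_c^\infty(0,\pi/2)$ with $\int f^2=1$. Let $J\subset(0,\pi/2)$ be a compact interval whose interior contains the support of $f$. With $A,B$ from (10), define on $J$

$$g=f^2+a^{3/2},\qquad w=\tfrac43a^3g,$$

$$\nu_0=\tfrac15\bigl((f^2)''-(Af^2)'+Bf^2\bigr)-\tfrac18\bigl(Af-\tfrac83f'\bigr)^2,\qquad\nu=\nu_0+\tfrac13(f^2)'',$$

$$\Phi_t(\theta)=g(\theta)\bigl(2a^2-\ell(\theta,t)\bigr)+a^4\bigl(\nu(\theta)-\eta\bigr).$$

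**Lemma A6.** *For all small $a$, all $t\in(0,\pi/2)$, and all $u\le v$ in $J$,*

$$\int_u^v\Phi_t\le w(u)+w(v).$$

*Proof.* Since $g\ge a^{3/2}$ and $|g'|=O(\sqrt g)$, both $|w'|$ and $a^4|\nu-\eta|$ are $o(a^2g)$, uniformly on $J$. Lemma A1(2) gives $\ell(\theta,t)\ge(\theta-t)^2$. Hence $\Phi_t\le-|w'|$ wherever $|\theta-t|\ge2a$.

If $[u,v]$ meets $[t-2a,t+2a]$ in at most one point, the claim follows. Otherwise, replacing $[u,v]$ by this intersection cannot decrease $\int_u^v\Phi_t-w(u)-w(v)$. We may thus assume

$$[u,v]=[c-b,c+b],\qquad t=c+e,\qquad0<b\le2a,\quad|e|\le2a .$$

Expand at $c$ using (10). All functions on the right sides below are evaluated at $c$, and all errors are uniform:

$$\frac1{2b}\int_u^vg\,\ell(\cdot,t)=\tfrac23gb^2+2ge^2+eb^2\bigl(Ag-\tfrac43g'\bigr)+\tfrac15b^4\bigl(g''-(Ag)'+Bg\bigr)+O(age^2+a^2e^2+a^5).$$

The first two error terms are $o(1)\,ge^2$. Because $g'^2/g\le4f'^2$,

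$$\bigl(Ag-\tfrac43g'\bigr)^2/g\le\bigl(Af-\tfrac83f'\bigr)^2+O(a^{3/2}).$$

Minimizing the quadratic in $e$ therefore bounds the average below by $\frac23gb^2+b^4\nu_0-o(a^4)$. Expanding the remaining terms gives

$$\begin{aligned}\frac{w(u)+w(v)-\int_u^v\Phi_t}{2b}\ge{}&g\Bigl[\tfrac23b^2-2a^2+\frac{4a^3}{3b}\Bigr]\\&+\Bigl[b^4\nu_0+\bigl(\tfrac23a^3b-\tfrac13a^2b^2\bigr)g''-a^4\nu\Bigr]+(\eta-o(1))a^4 .\end{aligned}$$

The first bracket equals $2(b-a)^2(b+2a)/(3b)$, which is at least $\frac23(b-a)^2$. The second vanishes at $b=a$ and is $O(a^3|b-a|)$. Their combined contribution is at least $-O(a^6/g)\ge-O(a^{9/2})$. The right side is thus positive for small $a$. ∎

**Applying the channel constraint.** Define

$$\Psi_t(v)=\max_{u\in J,\,u\le v}\Bigl\{\int_u^v\Phi_t-w(u)\Bigr\}.$$

This function is jointly continuous in $(t,v)$. Taking $u=v$ gives $\Psi_t\ge-w$, and Lemma A6 gives $\Psi_t\le w$. By definition, $\Psi_t(v')-\Psi_t(v)\ge\int_v^{v'}\Phi_t$ for $v\le v'$.

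Let $J'$ be $J$ shortened by $h$ at each end. Then

$$I:=\frac1{2h}\int_{J'}\!\int\!\int_{\theta-h}^{\theta+h}\Phi_t(u)\,du\,P_\theta(dt)\,d\theta\le\frac1{2h}\int_{J'}\!\int\bigl[\Psi_t(\theta+h)-\Psi_t(\theta-h)\bigr]P_\theta(dt)\,d\theta .$$

Shift the variable in each term on the right. Away from two end strips of length $2h$, the integrand becomes $\int\Psi_t(v)(P_{v-h}-P_{v+h})(dt)$. By (12), this is at most $4\delta w(v)$. On the strips, $w=\frac43a^{9/2}$. Therefore

$$I\le\tfrac43a^2\int_Jg+O(a^{9/2}).\tag{13}$$

For $u\in J$, consider the population with constant true probability $\sin^2u$ and forecast angle uniform on $[u-h,u+h]$. Its input regret is $(1/3+o(1))\epsilon$, uniformly in $u$. It is admissible, so

$$\frac1{2h}\int_{u-h}^{u+h}\!\int\ell(u,t)\,P_\theta(dt)\,d\theta\le U .$$

Apply Fubini's theorem to $I$. Restricting $\theta$ to $J'$ can only reduce the nonnegative loss integral, and it changes the other terms by $O(ha^2)=o(a^4)$. Since $|J|<2$,

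$$I\ge(2a^2-U)\int_Jg+a^4\Bigl(\int_J\nu-2\eta\Bigr)-o(a^4).\tag{14}$$

Combining (13) and (14), and using $\int_Jg\to1$, gives

$$U\ge\tfrac23a^2+a^4\Bigl(\int_J\nu-2\eta-o(1)\Bigr).\tag{15}$$

The error does not depend on the channel or decoder.

**Choosing $f$.** Integration by parts gives

$$\int\nu=\int\Bigl[\bigl(\tfrac15B-\tfrac18A^2-\tfrac13A'\bigr)f^2-\tfrac89f'^2\Bigr]=\frac4{45}-\frac89\int\Bigl[f'^2+\tfrac45\csc^2(2\theta)f^2\Bigr].$$

Let $\alpha=(1+3/\sqrt5)/2$, so that $4\alpha(\alpha-1)=4/5$. The function $f_*=\sin^\alpha2\theta$ satisfies

$$-f_*''+\tfrac45\csc^2(2\theta)f_*=4\alpha^2f_* .$$

Smoothly cutting it off within distance $r$ of the endpoints changes the last integral by $O(r^{2\alpha-1})$, which tends to zero. After normalization, $\int\nu$ can therefore be made arbitrarily close to

$$\frac4{45}-\frac89\Bigl(1+\frac3{\sqrt5}\Bigr)^2=-\frac{12}5-\frac{16}{3\sqrt5}=-\frac43\gamma .$$

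By (12), $a^4=(9/4+o(1))s^2$. Since $\eta$ is arbitrary, (15) proves the lower bound in (9).

*Proof of Theorem 3.* Fix a real $x$ and take $\delta=\mu-x\mu^2$. Then $s=\mu+2x\mu^2+O(\mu^3)$, and (9) gives

$$F_2(\epsilon,\delta)-\delta=\bigl(3(x-\gamma)+o(1)\bigr)\mu^2 .$$

For small $\epsilon$, it follows that $M_2(\epsilon)\le\delta$ if $x<\gamma$, and $M_2(\epsilon)\ge\delta$ if $x>\gamma$. ∎

### A.7 PROOF OF PROPOSITION 4

**Upper bound.** If $\epsilon\ge\delta^2$, a constant release decoded as the uniform vector has regret at most $\log k\le\Lambda$. Otherwise, use (1) with $n=\lfloor2\delta^2/\epsilon\rfloor$. This gives regret at most $\epsilon+\Lambda$. Since $\log(1+2x)\ge x$ on $[0,1]$, we have $\epsilon\le\delta^2\Lambda$.

**Lower bound.** The value $F_k$ is nondecreasing in $\epsilon$, so assume $\epsilon\le\delta^2$. Put $z=k\epsilon/\delta^2\le k$. Theorem 2 and monotonicity give $F_k\ge c'\min\{z,1\}$ for an absolute $c'>0$. This settles the case of bounded $z$.

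For large $z$, put $b=\lfloor z/\log^2z\rfloor$. Form $n=\lfloor k/b\rfloor\ge k/(2b)$ disjoint blocks of $b$ classes. Choose a class $J_i$ uniformly and independently from each block. Let $\widehat Q=Q^\star$ be uniform on the chosen classes.

Changing one $J_i$ moves the forecast through angle $\arccos(1-1/n)\le2/\sqrt n$. Divide the geodesic between the square roots into steps of angle at most $\sqrt\epsilon$. Since $\cos\sqrt\epsilon\ge e^{-\epsilon}$, Lemma A1(3) bounds the change in the release distribution by

$$2\delta\bigl(1+2/\sqrt{n\epsilon}\bigr)\le\tau:=2\delta+6/\log z .$$

Let $d^{(i)}$ be the decoded distribution conditioned on block $i$. It is almost surely defined if the regret is finite. Replace $J_i$ by an independent copy when generating the release. The resulting $R'$ is independent of $J_i$, and the laws of $(J_i,R)$ and $(J_i,R')$ are within $\tau$ in total variation. At most $e^t$ classes have probability at least $e^{-t}$ under $d^{(i)}(R')$, so

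$$P\bigl(d^{(i)}_{J_i}(R)\ge e^{-t}\bigr)\le e^t/b+\tau .$$

Integrating the complementary probability over $0\le t\le\log b$ gives

$$\mathbb E\bigl[-\log d^{(i)}_{J_i}(R)\bigr]\ge(1-\tau)\log b-1 .$$

By the chain rule for KL, output regret is at least the average of these quantities over blocks. Therefore

$$F_k\ge(1-\tau)\log b-1\ge(1-2\delta)\log z-O(\log\log z),$$

which gives both stated lower bounds for large $z$. ∎
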